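# A Sharp Duration Threshold for the Battery Charging Problem with Self-Discharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the battery charging problem in which a fraction $\eta$ of the stored energy survives each period and simultaneous charging and discharging is forbidden. If $\eta$ times the energy range is at most the sum of the two power limits, we solve the problem exactly, for arbitrary prices, with $O(T^3)$ arithmetic operations over $T$ periods. This threshold is sharp. Fix any rational power and energy limits, and let the input $\eta$ range over any open subinterval of $(0,1)$ on which the inequality fails and the charger can offset the leakage. Then the problem is NP-hard, and the convex hull of the schedules has no polynomial-size extended formulation. The case of one fixed rational $\eta$ beyond the threshold remains open.

**Keywords:** Battery Energy Storage, Self-Discharge, Complexity Dichotomy, Extended Formulations.

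## 1 Introduction

A battery earns money by moving energy from cheap periods to expensive ones. At negative prices, a linear model of this activity can also earn money by charging and discharging at once, which the device cannot do. Ruling this out makes the model nonconvex. Since the model is a building block of larger dispatch problems, one wants to know which batteries can be scheduled efficiently and which have a usable convex hull.

We consider the following mixed integer linear program over the periods $\mathcal T=\{1,\dots,T\}$.

$$\max\ \sum_{t=1}^T (P_t^d d_t-P_t^c c_t)\tag{1a}$$

$$\text{s.t. } s_t=\eta s_{t-1}+c_t-d_t\qquad\forall t\in\mathcal T,\tag{1b}$$

$$s_0=S_{\rm init},\qquad s_T=S_{\rm final},\tag{1c}$$

$$\underline S\le s_t\le\overline S\qquad\forall t\in\mathcal T,\tag{1d}$$

$$0\le c_t\le Cu_t,\quad 0\le d_t\le D(1-u_t),\quad u_t\in\{0,1\}\qquad\forall t\in\mathcal T.\tag{1e}$$

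**Table 1.** Notation for formulation (1).

| Parameter | Meaning | Variable | Meaning |
|---|---|---|---|
| $0\le\underline S<\overline S$ | energy limits | $s_t$ | state of charge |
| $C,D>0$ | charge and discharge limits | $c_t$ | energy charged |
| $0<\eta\le1$ | storage efficiency | $d_t$ | energy discharged |
| $P_t^c,P_t^d$ | prices | $u_t$ | operating mode |

Bakhshi and Ostrowski [1] give a polynomial algorithm and a polynomial-size convex hull formulation for the lossless case $\eta=1$. They ask whether a polynomial algorithm exists for $\eta\ne1$. Their method uses the fact that a lossless state depends only on how many moves of each type have been made. With self-discharge the order of the moves matters, and their graph becomes exponentially large.

Other earlier work treats either lossless or convex models. Wolsey and Yaman [2] describe the hull of the warehouse problem without power limits. Bansal and Günlük [3, 4] add limits and complementarity constraints, and obtain polynomial algorithms under conditions on the limits. Variants with unrestricted time-dependent data are NP-hard [4, 5], but such data are not available in (1). Prat, Lusby and Pinson [6] allow leakage and give sufficient conditions for the linear relaxation to be exact. Girard [7] propagates exact value functions when every period is convex. Lee and Sun [8] handle negative prices by a discretized dynamic program.

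We show that the answer to the question of [1] is governed by the inequality

$$\eta(\overline S-\underline S)\le C+D.\tag{2}$$

It says that no state can be reached from the open interval $(\underline S,\overline S)$ both by a full charge and by a full discharge. For the lower bounds we assume, as in [6], that the charger can offset the leakage of a full battery:

$$(1-\eta)\overline S\le C.\tag{3}$$

**Theorem 1.** *Fix rational $C,D,\underline S,\overline S$ and a nonempty open interval $E\subseteq(0,1)$ on which (3) holds. Consider problem (1) whose input is a rational $\eta\in E$, the prices and the boundary states.*

*(a) If (2) holds for all $\eta\in E$, the problem is solvable with $O(T^3)$ arithmetic operations on numbers of polynomial size.*

*(b) Otherwise it is NP-hard. This remains true if $S_{\rm init}=S_{\rm final}$, all prices are negative, and $P_t^d=\kappa P_t^c$ for any fixed rational round-trip efficiency $\kappa\in(0,1)$.*

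For example, let $C=D=1$ and $\underline S=0$. A battery with $\overline S=2$ is tractable for every $\eta$. A battery with $\overline S=2.01$ is tractable for $\eta\le200/201$, NP-hard on every open subinterval of $(200/201,1)$, and tractable again at $\eta=1$ by [1]. In the hard instances, the number of digits of $\eta$ grows with the instance.

Section 2 gives the algorithm, which needs neither (3) nor constant parameters. Section 3 proves hardness. Section 4 gives polynomial separation under (2) and unconditional lower bounds on extended formulations beyond it. Section 5 concludes.

## 2 Optimality Conditions and Algorithms

In this section all parameters may depend on time, and we write $\eta_t,C_t,D_t,\underline S_t,\overline S_t$. The conditions (1c) are treated as state bounds that are single points.

We use the standard rescaling (see [7]). Let $\pi_t=\eta_1\cdots\eta_t$, $x_t=s_t/\pi_t$ and $a_t=(c_t-d_t)/\pi_t$. Then

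$$x_t=x_{t-1}+a_t,\qquad x_t\in B_t=[\underline S_t/\pi_t,\overline S_t/\pi_t],\qquad a_t\in\mathcal A_t=[-D_t',C_t'],$$

where $C_t'=C_t/\pi_t$ and $D_t'=D_t/\pi_t$. With $p_t=\pi_tP_t^c$ and $q_t=\pi_tP_t^d$, the profit in period $t$ is $f_t(a)=-p_ta$ for $a\ge0$ and $f_t(a)=-q_ta$ for $a\le0$. Let $\Sigma=\{p_t,q_t:t\in\mathcal T\}$.

The best profit obtainable after period $t$ is a function $V_t$ on a compact interval $X_t$. We have $V_T=0$ on $X_T=B_T$, and

$$X_{t-1}=B_{t-1}\cap(X_t-\mathcal A_t),\qquad V_{t-1}(x)=\max\{f_t(a)+V_t(x+a):a\in\mathcal A_t,\ x+a\in X_t\}.\tag{4}$$

If some $X_t$ is empty the instance is infeasible, so assume that none is.

### 2.1 Computing the Value Functions

**Lemma 1.** *Each $V_t$ is continuous and piecewise linear with slopes in $\Sigma$. If $V_t$ has $n$ breakpoints, counting the endpoints of $X_t$, then $V_{t-1}$ can be computed with $O(n)$ operations. For rational data, all numbers have size polynomial in the input size.*

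*Proof.* We use backward induction. In (4) a continuous function is maximized over an interval whose endpoints depend continuously on $x$. Hence $V_{t-1}$ is continuous.

The best value with $a\ge0$ is $p_tx$ plus the maximum of $V_t(y)-p_ty$ over the window $X_t\cap[x,x+C_t']$. This maximum is attained at $x$, at $x+C_t'$, or at a breakpoint in the window. Cut the $x$-axis at $y$ and $y-C_t'$ for every breakpoint $y$. On each of the $O(n)$ open cells, the breakpoints in the window do not change. There the best value is the maximum of at most three affine functions:

$$V_t(x),\qquad V_t(x+C_t')-p_tC_t',\qquad p_tx+\text{constant}.$$

Breakpoints enter and leave the window in sorted order, so a sliding-window maximum gives all the constants in $O(n)$ operations. The case $a\le0$ is symmetric. One more sweep takes the maximum of the two cases, restricts it to $X_{t-1}$ and merges collinear pieces. All slopes lie in $\Sigma$.

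For the sizes, clear denominators so that the rescaled limits and prices are integers. Then each $X_t$ has integer endpoints. We claim that $V_t$ is integral at integers, and that on each unit interval $[j,j+1]\subseteq X_t$ it is a maximum of affine functions with integer coefficients.

If this holds for $V_t$, then by convexity the maximum in (4) is attained with $a\in\{-D_t',0,C_t'\}$ or with $x+a\in\mathbb Z$. For $x$ strictly between two consecutive integers, the list of feasible candidates is fixed, and each candidate contributes a function of the claimed form. For integral $x$, each contributes an integer. This proves the claim for $V_{t-1}$.

The slopes, domains and values of the $V_t$ are at most exponential in the input size, and therefore so are the integer intercepts. Every interior breakpoint is an intersection of two such lines. □

### 2.2 Counting the Breakpoints

The functions $V_t$ need not be concave, and one step of (4) could seemingly multiply their number of pieces. We count local maxima instead, one slope at a time.

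**Definition 1.** *Let $\lambda\in\mathbb R\setminus\Sigma$. A $\lambda$-peak of $V_t$ is a local maximizer of $V_t(x)-\lambda x$ on $X_t$, possibly an endpoint. The number of $\lambda$-peaks is $N_t(\lambda)$. Period $t$ is $\lambda$-branching if*

$$p_t<\lambda<q_t\qquad\text{and}\qquad\eta_t(\overline S_{t-1}-\underline S_{t-1})>C_t+D_t.$$

**Lemma 2.** *We always have $N_{t-1}(\lambda)\le2N_t(\lambda)+2$. If $t$ is not $\lambda$-branching, then $N_{t-1}(\lambda)\le N_t(\lambda)+2$.*

*Proof.* Put $G_t(x)=V_t(x)-\lambda x$ and $H(a)=f_t(a)+\lambda a$. Then (4) reads

$$G_{t-1}(x)=\max_a\{H(a)+G_t(x+a)\}.$$

Let $x$ be a $\lambda$-peak in the interior of $X_{t-1}$. Let $a$ be optimal at $x$, and put $y=x+a$.

The point $y$ is a $\lambda$-peak of $V_t$. Otherwise there are $y'\in X_t$ arbitrarily close to $y$ with $G_t(y')>G_t(y)$. The points $y'-a$ then lie in $X_{t-1}$, are arbitrarily close to $x$, and satisfy $G_{t-1}(y'-a)>G_{t-1}(x)$. Similarly, $a$ is a local maximizer of $H$ on $\mathcal A_t$, because $H(a')>H(a)$ with $a'$ near $a$ gives $G_{t-1}(y-a')>G_{t-1}(x)$.

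The function $H$ has the nonzero slope $\lambda-q_t$ to the left of $0$ and the nonzero slope $\lambda-p_t$ to the right. It has exactly one local maximizer unless $p_t<\lambda<q_t$. In that case its local maximizers are $-D_t'$ and $C_t'$.

Thus each peak $y$ accounts for at most two interior peaks $x=y-a$. If it accounts for two, then $p_t<\lambda<q_t$, and both $y-C_t'$ and $y+D_t'$ are interior to $B_{t-1}$. So $B_{t-1}$ is longer than $C_t'+D_t'$, which means that $t$ is $\lambda$-branching. The endpoints of $X_{t-1}$ add at most two peaks. □

**Theorem 2.** *Suppose that for every $\lambda\notin\Sigma$ at most $b$ periods are $\lambda$-branching. Then each $V_t$ has $O(2^bT^2)$ breakpoints, and an optimal schedule can be found with $O(2^bT^3)$ arithmetic operations on numbers of polynomial size.*

*Proof.* Lemma 2 and $N_T(\lambda)=1$ give $N_t(\lambda)\le2^b(2T+1)$. No piece of $V_t(x)-\lambda x$ is flat, so its local minima and maxima alternate. It therefore has at most $2N_t(\lambda)$ interior local extrema.

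Choose one $\lambda$ between each two consecutive elements of $\Sigma$. This gives fewer than $2T$ values. The two slopes at an interior breakpoint are distinct elements of $\Sigma$, so the breakpoint is a local extremum for one of the chosen values. Hence there are $O(2^bT^2)$ breakpoints. Apply Lemma 1 in each period, and recover a schedule by evaluating (4) forward from $x_0$. □

**Corollary 1.** *If $\eta_t(\overline S_{t-1}-\underline S_{t-1})\le C_t+D_t$ for all $t$, then $O(T^3)$ operations suffice. In particular, Theorem 1(a) holds.*

*Proof.* No period is branching, so $b=0$. □

**Corollary 2.** *Consider (1) with constant parameters, without assuming (2).*

*(a) If $\eta\le1/2$, then $O(T^3)$ operations suffice.*

*(b) Let $\eta<1$. Suppose that both prices lie in $[-\Gamma,-1]$ in every period with $P_t^c<P_t^d$. Then $O(\Gamma^{1/\log_2(1/\eta)}T^3)$ operations suffice.*

*Proof.* (a) Replace the state bounds by the intervals of states reachable from $S_{\rm init}$. Their lengths satisfy $\ell_0=0$ and $\ell_t\le\eta\ell_{t-1}+C+D$. Hence $\eta\ell_t\le\eta(C+D)/(1-\eta)\le C+D$, and Corollary 1 applies.

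(b) If $t$ is $\lambda$-branching, then $|\lambda|/\Gamma<\eta^t<|\lambda|$. Thus we may take $b\le1+\log_2\Gamma/\log_2(1/\eta)$. □

## 3 Hardness of Problem (1) under Realistic Pricing

Fix rational $C,D,\underline S,\overline S$. In this section and in Theorem 5, $E\subseteq(0,1)$ is a nonempty open interval on which (3) holds and (2) fails. The interval in Theorem 1(b) contains such an interval. A *constant* may depend on the four limits and on $E$.

We first find an efficiency $\eta_0\in E$ at which two different sequences of full moves have the same effect. Near $\eta_0$ their effects differ by a tiny number, which we can prescribe by choosing $\eta$. We then write an exact cover instance into the digits of that number.

The first step uses ideas from the theory of expansions in non-integer bases and Bernoulli convolutions, where such coincidences are called exact overlaps [9, 10]. The second adapts the device of rearranging bits by one multiplication, familiar from fusion trees [11].

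### 3.1 Two Schedules with the Same Effect

**Definition 2.** *A word is a sequence $w=(w_1,\dots,w_k)$, $k\ge1$, of letters from $\{C,-D\}$. It takes the state $s$ to*

$$\varphi_w(s)=\eta^ks+Q_w(\eta),\qquad Q_w(\eta)=\sum_{i=1}^kw_i\eta^{k-i}.$$

*Its trajectory from $s$ consists of $s$ and the state after each letter. A trajectory is safe if it lies in $(\underline S,\overline S)$, and has margin $\mu$ if it lies in $[\underline S+\mu,\overline S-\mu]$. The cycle of $w$ is its trajectory from the fixed point $\sigma_w(\eta)=Q_w(\eta)/(1-\eta^k)$.*

The concatenation $ww'$ applies $w$ first. For words of equal length, $\operatorname{box}(w,w')$ is the set of words whose $i$th letter belongs to $\{w_i,w_i'\}$ for every $i$.

The fixed point $\sigma_w$ is a power series in $\eta$ with coefficients in $\{C,-D\}$, and its constant term is the last letter of $w$. Every state of a cycle is such a series. Its derivative in $\eta$ is therefore at most $(C+D)/(1-\eta)^2$ in absolute value, whatever the length of $w$.

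For $\mu>0$, put $s^-=\underline S+4\mu$, $s^+=\overline S-4\mu$ and

$$J(\eta)=(\eta s^-+C,\ \eta s^+-D).$$

For a given $\eta\in E$, the failure of (2) makes $J(\eta)$ nonempty when $\mu$ is small.

**Lemma 3.** *Let $\eta\in E$, let $Y\subseteq J(\eta)$ be a nonempty open interval, and let $a$ be a letter. There is a word $w$ ending in $a$ such that $\sigma_w(\eta)\in Y$ and the cycle of $w$ has margin $3\mu$.*

*Proof.* By (3), $J(\eta)\subseteq[s^-,s^+]$. Pick $x\in Y$. Choose $\delta>0$ such that $\delta/(1-\eta)\le\mu$ and all points within $\delta/(1-\eta)$ of $x$ lie in $Y$. Put $Y_0=[x-\delta,x+\delta]$ and $Y_1=(Y_0-a)/\eta$. The definition of $J(\eta)$ gives $Y_1\subseteq[s^-,s^+]$.

Suppose that $j\ge1$ and that the interval $Y_j\subseteq[s^-,s^+]$ misses $x$.

- If $Y_j$ lies to the right of $x$, put $Y_{j+1}=(Y_j-C)/\eta$. We have $(x-C)/\eta>s^-$, and $(s^+-C)/\eta\le s^+$ by (3).
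- If $Y_j$ lies to the left of $x$, put $Y_{j+1}=(Y_j+D)/\eta$. We have $(x+D)/\eta<s^+$ and $(s^-+D)/\eta\ge s^-$.

In both cases $Y_{j+1}\subseteq[s^-,s^+]$. The lengths grow by the factor $1/\eta$, so some $Y_k$ with $k\ge1$ contains $x$.

Read in reverse order, the letters used form a word $w$ ending in $a$. Its trajectory from $x$ stays in $[s^-,s^+]$ and ends in $Y_0$. Therefore

$$|\sigma_w-x|=\frac{|\varphi_w(x)-x|}{1-\eta^k}\le\frac\delta{1-\eta}.$$

So $\sigma_w\in Y$, and moving the start from $x$ to $\sigma_w$ moves each state by at most $\mu$. □

**Lemma 4.** *There are an algebraic $\eta_0\in E$, distinct words $\alpha,\beta$ of equal length, and a word $\gamma$ such that the following hold at $\eta_0$, with $s^\circ=\sigma_\gamma(\eta_0)$.*

*(i) The words $\gamma$, $\alpha\gamma$ and $\beta\gamma$ are safe from $s^\circ$.*

*(ii) $Q_\alpha(\eta_0)=Q_\beta(\eta_0)$ and $\varphi_\alpha(s^\circ)\ne s^\circ$.*

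*(iii) If $w\in\operatorname{box}(\alpha,\beta)\setminus\{\alpha,\beta\}$ and $Q_w(\eta_0)=Q_\alpha(\eta_0)$, then the trajectory of $w$ from $s^\circ$ leaves $[\underline S,\overline S]$.*

*Proof.* Fix $\eta^*\in E$ and $\mu>0$ with $J(\eta^*)\ne\emptyset$. By Lemma 3 there are words $w^1,w^2,\dots$ whose last letters alternate, whose cycles at $\eta^*$ have margin $3\mu$, and whose fixed points at $\eta^*$ strictly decrease within a compact subinterval of $J(\eta^*)$. By the uniform derivative bound, there is an open interval $E'\subseteq E$ around $\eta^*$ on which all these cycles have margin $2\mu$ and all these fixed points lie in $J(\eta)$.

Let $\Delta_j=\sigma_{w^j}-\sigma_{w^{j+1}}$, and suppose that no $\Delta_j$ has a zero in $E'$. Then for each $\eta\in E'$ the bounded sequence $\sigma_{w^j}(\eta)$ decreases, so $\Delta_j(\eta)\to0$. Each $\Delta_j$ is a power series with coefficients in $\{0,\pm(C+D)\}$ and a nonzero constant term. A subsequence converges coefficientwise, and hence pointwise on $(-1,1)$, to a series of the same kind. This limit vanishes on $E'$ but not at $0$, which contradicts the identity theorem.

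Hence some $w^j$ and $w^{j+1}$ have the same fixed point $s^*\in J(\eta_0)$ at some $\eta_0\in E'$. We work at $\eta_0$ from now on. The words $\alpha=w^jw^{j+1}$ and $\beta'=w^{j+1}w^j$ have the same length $k$ and different last letters. Both fix $s^*$, with margin $2\mu$. Thus $\eta_0$ is a root of the nonzero rational polynomial $Q_\alpha-Q_{\beta'}$, and is algebraic.

Let $Z$ be the finite set of states from which some word of length $k$ has a trajectory containing $\underline S$ or $\overline S$. Lemma 3 gives a word $\gamma$ whose cycle has margin $3\mu$ and whose fixed point satisfies $s^\circ\notin Z$ and $0<|s^\circ-s^*|<\mu$. Both $\alpha$ and $\beta'$ are safe from $s^\circ$.

Consider the words $w\ne\alpha$ of length $k$ that are safe from $s^\circ$ and satisfy $Q_w(\eta_0)=Q_\alpha(\eta_0)$. Let $\beta$ be one that differs from $\alpha$ in the fewest positions. Minimality and $s^\circ\notin Z$ give (iii).

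Finally, $\varphi_\alpha(s^\circ)=\varphi_\beta(s^\circ)$ lies strictly between $s^*$ and $s^\circ$. This gives (ii). It also shows that $\gamma$ is safe from that state, which gives (i). □

*Example 1.* Let $C=3$, $D=1$, $[\underline S,\overline S]=[0,7]$ and $\eta_0=(\sqrt5-1)/2$. Then (3) holds and (2) fails. From the state $5$, the word $(3,3,-1)$ visits approximately $6.09,\ 6.76,\ 3.18$, and the word $(-1,-1,3)$ visits approximately $2.09,\ 0.29,\ 3.18$. The final states agree exactly because $\eta_0^2+\eta_0=1$. Lemma 4 finds such a coincidence in every interval $E$.

### 3.2 Blocks and Their Digits

For an integer $\nu\ge1$ to be chosen, define three words of a common length $K$:

$$\mathsf O=\alpha\gamma\,\gamma^\nu,\qquad\mathsf X=\beta\gamma\,\gamma^\nu,\qquad\mathsf Y=\gamma\alpha\,\gamma^\nu.$$

A *block* is a word in $\operatorname{box}(\mathsf O,\mathsf X)\cup\operatorname{box}(\mathsf O,\mathsf Y)$. Put $\rho=\eta^K$, $h=Q_{\mathsf Y}-Q_{\mathsf O}$ and $\bar s=\sigma_{\mathsf O}(\eta)$. At $\eta_0$ we have

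$$Q_{\gamma\alpha}-Q_{\alpha\gamma}=(1-\eta_0^{|\gamma|})(\varphi_\alpha(s^\circ)-s^\circ)\ne0,$$

so $h(\eta_0)\ne0$. The *digit* of a block $w$ is the rational function

$$y_w(\eta)=\frac{Q_w(\eta)-Q_{\mathsf O}(\eta)}{h(\eta)}.$$

The common suffix $\gamma^\nu$ cancels in this ratio. Hence the digits form a finite set of functions that does not depend on $\nu$.

We have $y_{\mathsf O}\equiv0$ and $y_{\mathsf Y}\equiv1$, while $y_{\mathsf X}$ has a zero of some finite order $r\ge1$ at $\eta_0$. Exchanging $\alpha$ and $\beta$ preserves Lemma 4 and the value $h(\eta_0)$, and negates $Q_{\mathsf X}-Q_{\mathsf O}$. We may therefore assume that $y_{\mathsf X}<0$ immediately to the right of $\eta_0$.

Let $\mathcal D$ be the finite set of functions $y_w-i$, where $w$ is a block and $i\in\{0,1,2,3\}$.

**Lemma 5.** *There are constants $\nu$, $\varepsilon>0$, $\Lambda\ge1$, an interval $I=[\eta_0,\eta_1]\subset E$, and a rational $\omega$ with $0<\omega\le\eta_1-\eta_0$, such that the following hold for $\eta\in I$.*

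*(i) $\rho\le1/2$, $h(\eta)\ne0$ and $-\Lambda(\eta-\eta_0)\le y_{\mathsf X}(\eta)\le-(\eta-\eta_0)^r/\Lambda$.*

*(ii) Every concatenation of copies of $\mathsf O,\mathsf X,\mathsf Y$ has margin $\varepsilon$ from $\bar s$.*

*(iii) Suppose that a concatenation of blocks, started at $\bar s$, stays in $[\underline S-\varepsilon,\overline S+\varepsilon]$. Then each of its blocks $w\in\operatorname{box}(\mathsf O,\mathsf X)$ with $y_w(\eta_0)=0$ equals $\mathsf O$ or $\mathsf X$.*

*(iv) Let $N\ge1$ and $\eta-\eta_0\le\omega^N$. Let $v_0,v_1,\dots$ be a finite sequence in $\mathcal D$ with $v_\ell(\eta_0)\ne0$ for some $\ell<N$. Then $|\sum_\ell v_\ell(\eta)\rho^\ell|\ge\omega^N$.*

*Proof.* We first work at $\eta_0$, with all trajectories started at $s^\circ$. Choose $\varepsilon$ so that $\gamma,\alpha\gamma,\beta\gamma$ have margin $3\varepsilon$, and so that every word in Lemma 4(iii) leaves $[\underline S-3\varepsilon,\overline S+3\varepsilon]$.

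The word $\gamma$ maps the segment between $s^\circ$ and $\varphi_\alpha(s^\circ)$ into itself. It has margin $3\varepsilon$ from both endpoints, and hence from every point of the segment. It follows that $\mathsf O,\mathsf X,\mathsf Y$ have margin $3\varepsilon$ for every $\nu$.

Let $\delta$ and $\Delta$ be the smallest nonzero value and the largest value of $|v(\eta_0)|$ over $v\in\mathcal D$. Note that $\delta\le1\le\Delta$. Since $\varphi_\gamma$ contracts toward $s^\circ$, we can choose $\nu$ so large that

$$\rho<\frac\delta{4\Delta}\qquad\text{and}\qquad|\varphi_w(s^\circ)-s^\circ|<\frac\varepsilon2\quad\text{for every block }w.\tag{5}$$

Now choose $I$ so short that (5) and $h\ne0$ hold throughout $I$, that $y_{\mathsf X}<0$ on $I\setminus\{\eta_0\}$, and that the trajectory of each block from $s^\circ$ moves by less than $\varepsilon$ as $\eta$ ranges over $I$. Take $\Lambda$ large enough to be a Lipschitz constant for all digits on $I$ and to satisfy (i).

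By (5), every block maps $[s^\circ-\varepsilon,s^\circ+\varepsilon]$ into itself. This interval therefore contains $\bar s$, and it contains the starting state of every block in a concatenation started at $\bar s$. The trajectory of each such block is within $2\varepsilon$ of its trajectory from $s^\circ$ at $\eta_0$. This proves (ii) and (iii).

For (iv), put $\rho_0=\eta_0^K$, and choose a positive rational $\omega\le\min\{\eta_1-\eta_0,\ \rho_0\delta/(4\Lambda+2)\}$. If $j<N$ is the first index with $v_j(\eta_0)\ne0$, then

$$\Big|\sum_\ell v_\ell(\eta_0)\rho^\ell\Big|\ge\rho^j(\delta-2\Delta\rho)\ge\frac\delta2\rho_0^N\ge(2\Lambda+1)\omega^N.$$

Replacing each $v_\ell(\eta_0)$ by $v_\ell(\eta)$ changes the sum by at most $2\Lambda\omega^N$. □

We also fix a rational constant $\zeta>0$ with

$$\zeta\le\min\{\varepsilon,C,D\}\qquad\text{and}\qquad\zeta\le\tfrac12\,\eta_0\,\omega\,\min\{1,\min_I|h|\}.\tag{6}$$

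### 3.3 Encoding Exact Cover

Let $A$ be a nonzero $m\times n$ matrix of zeros and ones, with $n\ge2$ and at most three ones in each row. Deciding whether $Az=\mathbf1$ has a solution $z\in\{0,1\}^n$ is NP-complete [12, problem SP2].

Let $p$ be a prime with $n<p\le2n$, and put $e_j=2pj+(j^2\bmod p)$ for $j=1,\dots,n$. By the construction of Erdős and Turán [13], the differences $e_j-e_{j'}$ with $j\ne j'$ are nonzero and pairwise distinct. Also $1\le e_j\le R:=6n^2$. Put $N=(2m+1)R$ and

$$\theta(\rho)=\sum_{i,j}A_{ij}\,\rho^{2iR-e_j},\qquad Z_z(\rho)=\sum_jz_j\rho^{e_j},\qquad\theta(\rho)Z_z(\rho)=\sum_{\ell=0}^{N-1}b_\ell(z)\rho^\ell.$$

The terms of the product that come from row $i$ have exponents strictly between $(2i-1)R$ and $(2i+1)R$. Since the differences are distinct, every $z\in\{0,1\}^n$ satisfies

$$b_{2iR}(z)=(Az)_i\in\{0,1,2,3\}\quad(1\le i\le m),\qquad b_\ell(z)\in\{0,1\}\quad\text{for all other }\ell.\tag{7}$$

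Both $\theta$ and $Z_z$ are sums of distinct positive powers of $\rho\le1/2$, so both are at most $1$.

Fix an integer constant $M_0\ge1$ with $2^{M_0}>\Lambda(2/\omega)^r$. Put $M=M_0N$ and $T=K(M+N)=O(mn^2)$. Divide the horizon into $M+N$ slots of length $K$, numbered **backward** from the end, so that slot $0$ comes last.

**Definition 3.** *The template $W$ is the set of words of length $T$ that satisfy the following rules.*

- *Slot $e_j$ holds a block in $\operatorname{box}(\mathsf O,\mathsf X)$, for $j=1,\dots,n$.*
- *Slot $M+2iR$ holds $\mathsf Y$, for $i=1,\dots,m$.*
- *Every other slot $M+\ell$ with $0\le\ell<N$ holds a block in $\operatorname{box}(\mathsf O,\mathsf Y)$.*
- *All remaining slots hold $\mathsf O$.*

*A word $w\in W$ encodes $z$ if slot $e_j$ holds $\mathsf X$ when $z_j=1$ and $\mathsf O$ when $z_j=0$. Its residual is $\operatorname{res}(w)=\varphi_w(\bar s)-\bar s$.*

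The template is a product $W_1\times\dots\times W_T$, where each $W_t$ is $\{C\}$, $\{-D\}$ or $\{C,-D\}$. This is what will allow prices to enforce it.

Let $y_\ell$ be the digit of the block in slot $\ell$. Since $\mathsf O$ fixes $\bar s$,

$$\operatorname{res}(w)=h\sum_\ell y_\ell\,\rho^\ell.\tag{8}$$

Define the rational polynomial

$$F(\eta)=Q_{\mathsf X}-Q_{\mathsf O}+h\rho^M\theta(\rho)=h\cdot\big(y_{\mathsf X}+\rho^M\theta(\rho)\big).$$

If $w$ encodes $z$, then (8) becomes

$$\operatorname{res}(w)=F(\eta)Z_z(\rho)+h\rho^M\sum_{\ell=0}^{N-1}\big(y_{M+\ell}-b_\ell(z)\big)\rho^\ell.\tag{9}$$

Near a root of $F$, returning to $\bar s$ thus requires the early slots to spell out the product $\theta Z_z$.

**Lemma 6.** *The polynomial $F$ has a root in $(\eta_0,\eta_0+\omega^N)$. For every positive integer $L$, a rational $\eta$ in this interval with $|F(\eta)|\le2^{-L}$ can be computed in time polynomial in $T$ and $L$.*

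*Proof.* On $I$ we have $\eta_0^T\le\rho^M\theta(\rho)\le2^{-M}$. Since $\eta_0$ is a fixed algebraic number, we can compute in polynomial time rationals $\eta_-$ and $\eta_+$ with

$$0<\eta_--\eta_0<\min\{\eta_0^T/\Lambda,\ \omega^N/2\},\qquad\omega^N/2<\eta_+-\eta_0<\omega^N.$$

By Lemma 5(i) and the choice of $M_0$,

$$y_{\mathsf X}(\eta_-)>-\eta_0^T,\qquad y_{\mathsf X}(\eta_+)\le-\big((\omega/2)^r/\Lambda\big)^N<-2^{-M}.$$

Hence $F/h$, and so $F$, changes sign on $[\eta_-,\eta_+]$. The degree of $F$ is at most $T$, and the absolute values of its coefficients sum to $O(T)$. Thus $|F'|=O(T^2)$ on $[0,1]$, and $L+O(\log T)$ bisection steps suffice. □

**Lemma 7.** *Let $\eta\in(\eta_0,\eta_0+\omega^N)$ and $|F(\eta)|\le\zeta^T$.*

*(a) Every binary solution of $Az=\mathbf1$ is encoded by a word $w\in W$ that consists of copies of $\mathsf O,\mathsf X,\mathsf Y$ and satisfies $|\operatorname{res}(w)|\le|F(\eta)|$.*

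*(b) If $w\in W$, started at $\bar s$, stays in $[\underline S-\varepsilon,\overline S+\varepsilon]$ and $|\operatorname{res}(w)|<\zeta^T$, then $w$ encodes a binary solution of $Az=\mathbf1$.*

*Proof.* (a) Fill the slots $e_j$ according to $z$. In slot $M+\ell$, put $\mathsf Y$ if $b_\ell(z)=1$ and $\mathsf O$ if $b_\ell(z)=0$. By (7) this defines a word of $W$, and the sum in (9) vanishes.

(b) By (6),

$$2\zeta^T\le|h|\rho^M\omega^N.\tag{10}$$

Suppose that the digit in some slot $e_j$ is nonzero at $\eta_0$. Since $e_j<N$, equation (8) and Lemma 5(iv) give $|\operatorname{res}(w)|\ge|h|\omega^N\ge2\zeta^T$, a contradiction. By Lemma 5(iii), every slot $e_j$ therefore holds $\mathsf O$ or $\mathsf X$. So $w$ encodes some binary $z$.

Now (9) and (10) give

$$\Big|\sum_{\ell<N}\big(y_{M+\ell}(\eta)-b_\ell(z)\big)\rho^\ell\Big|<\omega^N.$$

By (7), the coefficient functions belong to $\mathcal D$. By Lemma 5(iv), they all vanish at $\eta_0$. For $\ell=2iR$ this says that $1-(Az)_i=0$. □

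### 3.4 Choosing the Prices

**Theorem 3.** *Problem (1), with the four limits fixed, a rational $\eta\in E$ in the input and $S_{\rm init}=S_{\rm final}$, is NP-hard under either of the following restrictions.*

*(a) All prices are negative and $P_t^d=\kappa P_t^c$, for a fixed rational $\kappa\in(0,1)$.*

*(b) Every pair $(P_t^c,P_t^d)$ is one of $(-1,-1)$, $(1,1)$ and $(-D,C)$.*

*Proof.* Given $A$, build $W$. For a rational $\eta$ chosen below, set $S_{\rm init}=S_{\rm final}=\bar s$. In this proof $a_t=c_t-d_t$.

(a) Set $P_t^c=-g_t\eta^{T-t}$ and $P_t^d=\kappa P_t^c$, where

$$g_t=\begin{cases}2/\kappa&\text{if }W_t=\{C\},\\ 1/2&\text{if }W_t=\{-D\},\\ (C+D)/(C+\kappa D)&\text{if }W_t=\{C,-D\}.\end{cases}$$

Every feasible schedule satisfies $\sum_t\eta^{T-t}a_t=(1-\eta^T)\bar s$. Its profit is therefore

$$(1-\eta^T)\bar s+\sum_t\eta^{T-t}\chi_t(a_t),\qquad\chi_t(a)=\begin{cases}(g_t-1)a&a\ge0,\\ (\kappa g_t-1)a&a\le0.\end{cases}$$

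In the first case $\chi_t$ is strictly increasing, and in the second it is strictly decreasing. In the third it strictly decreases and then strictly increases, and $\chi_t(-D)=\chi_t(C)$. Its set of maximizers on $[-D,C]$ is thus exactly $W_t$.

Let $\psi_t=\max\chi_t-\chi_t$. There are rational constants $0<\lambda_1\le\lambda_2$, which depend only on $C,D,\kappa$, such that

$$\lambda_1\operatorname{dist}(a,W_t)\le\psi_t(a)\le\lambda_2\operatorname{dist}(a,W_t)\qquad\forall a\in[-D,C].\tag{11}$$

The profit equals an explicit rational number $\Pi$ minus the *loss* $\sum_t\eta^{T-t}\psi_t(a_t)$.

Put $\tau=\lambda_1\zeta^{2T}/2$, and use Lemma 6 to compute $\eta$ with $|F(\eta)|\le\zeta^T\tau/\lambda_2$. The whole instance is computed in polynomial time, and Lemma 7 applies. We show that a feasible schedule with profit at least $\Pi-\tau$ exists if and only if $Az=\mathbf1$ has a binary solution. Recall that $\zeta\le\eta$.

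Suppose that a feasible schedule has loss at most $\tau$. Round each $a_t$ to a nearest letter $w_t\in W_t$. By (11), $\sum_t\eta^{T-t}|a_t-w_t|\le\tau/\lambda_1$. At every time $t$, the state of $w$ differs from that of the schedule by at most

$$\sum_{i\le t}\eta^{t-i}|a_i-w_i|\le\eta^{-T}\tau/\lambda_1<\zeta^T\le\varepsilon.$$

So $w$ satisfies the hypotheses of Lemma 7(b), and a binary solution exists.

Conversely, suppose that a binary solution exists, and take $w$ from Lemma 7(a). It has margin $\varepsilon$ by Lemma 5(ii). It also contains both letters, because $\gamma$ does. Indeed, a constant word has the fixed point $C/(1-\eta_0)\ge\overline S$ or $-D/(1-\eta_0)<0$ at $\eta_0$, so its cycle is not safe.

If $\operatorname{res}(w)>0$, pick a period $t$ with a full charge. Otherwise pick one with a full discharge. Reduce the size of that move by

$$|\operatorname{res}(w)|/\eta^{T-t}\le\tau/\lambda_2\le\zeta\le\min\{\varepsilon,C,D\}.$$

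The new schedule respects all limits and ends exactly at $\bar s$. By (11), its loss is at most $\tau$.

(b) Use the three price pairs for $W_t=\{C\}$, $\{-D\}$ and $\{C,-D\}$, respectively. The profit in period $t$ is then $a_t$, $-a_t$ or $Dc_t+Cd_t$. Its maximizers again form the set $W_t$, and its shortfall $\psi_t$ satisfies (11) for suitable constants. The loss is now $\sum_t\psi_t(a_t)$. This is at least $\sum_t\eta^{T-t}\psi_t(a_t)$, so the rounding argument still applies. In the converse direction a single move changes by at most $\tau/\lambda_2$, so the loss is again at most $\tau$. □

Part (a) completes the proof of Theorem 1. Its prices satisfy the realistic pricing condition $P_t^c/P_t^d>1$ of [1], but their magnitudes vary exponentially. By Corollary 2(b), hard instances of this type with $\eta$ bounded away from $1$ need a superpolynomial price range, unless $\mathrm P=\mathrm{NP}$.

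## 4 Polyhedral Results

Let $\mathcal P$ be the convex hull of the feasible vectors $(s,c,d)$ of (1).

**Theorem 4.** *For rational data satisfying (2), the separation problem for $\mathcal P$ is solvable in polynomial time.*

*Proof.* By (1b), a linear objective in $(s,c,d)$ equals a constant plus an objective of the form (1a). Corollary 1 optimizes it in polynomial time. The vertices of $\mathcal P$ have polynomial encoding length, since each is a vertex of a linear program obtained by fixing the modes. For such polytopes, polynomial optimization implies polynomial separation [14]. □

The extension complexity $\operatorname{xc}(\mathcal P)$ is the least number of inequalities in a linear extended formulation of $\mathcal P$. It does not increase on passing to a face or to an affine image. In particular, the bounds below also hold for the hull that includes the mode variables.

Let $\operatorname{COR}(k)=\operatorname{conv}\{xx^\top:x\in\{0,1\}^k\}$. Fiorini et al. [15] proved that its extension complexity is exponential. We use the bound $\operatorname{xc}(\operatorname{COR}(k))\ge1.5^k$ of Kaibel and Weltge [16].

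**Theorem 5.** *Fix rational $C,D,\underline S,\overline S$ and a nonempty open interval $E\subseteq(0,1)$ on which (3) holds and (2) fails.*

*(a) For infinitely many $T$ there are a rational $\eta\in E$ and a rational state $S_{\rm init}=S_{\rm final}$ for which $\operatorname{xc}(\mathcal P)\ge2^{\Omega(T^{1/6})}$.*

*(b) There is a dense $G_\delta$ set of real numbers $\eta\in E$ with the following property. For infinitely many $T$, some state $S_{\rm init}=S_{\rm final}$ gives $\operatorname{xc}(\mathcal P)\ge2^{T^{1/7}}$.*

*Proof.* Take binary variables $x_i,\bar x_i$ for $i\le k$, and $z_{ij}^{00},z_{ij}^{01},z_{ij}^{10},z_{ij}^{11}$ for $i<j\le k$. Impose

$$x_i+\bar x_i=1,\qquad z_{ij}^{11}+z_{ij}^{10}+\bar x_i=1,\qquad z_{ij}^{01}+z_{ij}^{00}+x_i=1,\qquad z_{ij}^{11}+z_{ij}^{01}+\bar x_j=1.$$

Every $x\in\{0,1\}^k$ extends uniquely to a solution, and that solution has $z_{ij}^{11}=x_ix_j$. This is a system $Az=\mathbf1$ with $m,n=O(k^2)$ and at most three ones per row. The hull of its binary solutions maps linearly onto $\operatorname{COR}(k)$.

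Build the template $W$ and the polynomial $F$ for this system. Denote the length of the template by $T_0=O(k^6)$. Choose a positive multiple $T_1=O(T_0)$ of $K$ with $\eta_1^{T_1}(\overline S-\underline S)<\zeta^{T_0}$. Let $U_k$ be the set of $\eta\in(\eta_0,\eta_0+\omega^N)$ such that

$$|F(\eta)|<\zeta^{T_0}\qquad\text{and}\qquad|F(\eta)|<\eta_0^{T_0+T_1}\min\{(1-\eta_1)\varepsilon,\ D\}.$$

This set is open, and it is nonempty by Lemma 6.

Fix $\eta\in U_k$, the horizon $T=1+T_1+T_0$, and $S_{\rm init}=S_{\rm final}=\bar s$. Consider the feasible schedules that consist of one unrestricted move, then $T_1/K$ copies of $\mathsf O$, and then a word $w\in W$. Each restriction on a period makes one of the valid inequalities

$$c_t\le C,\qquad d_t\le D,\qquad c_t/C+d_t/D\le1$$

tight, and is equivalent to that equality on feasible schedules. The hull of these schedules is therefore a face $\mathcal F$ of $\mathcal P$.

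Take such a schedule, and let $\bar s+\xi$ be its state after the first move. Then $|\xi|\le\overline S-\underline S$, so $w$ starts at distance $\eta^{T_1}|\xi|<\zeta^{T_0}$ from $\bar s$. Started at $\bar s$ instead, $w$ stays within $\varepsilon$ of $[\underline S,\overline S]$ and has $|\operatorname{res}(w)|<\zeta^{T_0}$. By Lemma 7(b), it encodes a solution.

Conversely, given a solution, take $w$ from Lemma 7(a) and put $\xi=-\operatorname{res}(w)/\eta^{T_0+T_1}$. Then $|\xi|\le\min\{(1-\eta)\varepsilon,D\}$. The first move $(1-\eta)\bar s+\xi$ lies in $[-D,C]$, by (3) and $0\le\bar s\le\overline S-\varepsilon$. By Lemma 5(ii) the rest of the schedule respects the state bounds, and by the choice of $\xi$ it ends at $\bar s$.

Each encoded bit is an affine function of $c_t$, for a period $t$ of its slot in which $\mathsf O$ and $\mathsf X$ differ. Hence $\mathcal F$ maps affinely onto $\operatorname{COR}(k)$. We obtain

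$$\operatorname{xc}(\mathcal P)\ge1.5^k\quad\text{with}\quad T=\Theta(k^6),\qquad\text{for all }\eta\in U_k.$$

Choosing a rational $\eta\in U_k$ proves (a).

For (b), let $O_j$ be the interior of the set of $\eta\in E$ for which some $T\ge j$ and some common boundary state give $\operatorname{xc}(\mathcal P)\ge2^{T^{1/7}}$. The construction applies to every open subinterval of $E$, and for large $k$ its set $U_k$ lies in $O_j$. So every $O_j$ is open and dense in $E$. By the Baire category theorem, $\bigcap_jO_j$ is a dense $G_\delta$ set. □

## 5 Discussion and Conclusion

Self-discharge makes the order of the moves matter, but this alone does not make the battery charging problem hard. What matters is whether a full charge and a full discharge can lead to the same state from inside the energy range. If they cannot, the peaks of the value function do not multiply, and the exact dynamic program is polynomial. If they can, and (3) holds, then arbitrarily small changes of $\eta$ encode exact cover. For fixed limits with $\overline S-\underline S>C+D$, neither the polynomial algorithm nor the compact hull of [1] extends to any interval $(1-\epsilon,1)$, the former unless $\mathrm P=\mathrm{NP}$.

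Two consequences are relevant to modeling.

- The threshold depends on the time step. With equal power limits, a two-hour battery satisfies (2) at hourly resolution. At fifteen-minute resolution and small leakage it does not.
- By Theorem 2, a few exceptional periods do little harm. The algorithm stays polynomial if only $O(\log T)$ periods both violate the condition of Corollary 1 and have $P_t^c<P_t^d$.

The following questions are not settled here.

- The hardness result concerns exact optimization, with $\eta$ given to polynomially many digits. We do not know the complexity for one fixed rational $\eta<1$ beyond the threshold, with unrestricted prices. We also do not know whether the property in Theorem 5(b) holds for any rational $\eta$.
- Under (2) we obtain polynomial optimization and separation. We do not know whether a polynomial-size extended formulation always exists there.

## Bibliography

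[1] M. Bakhshi and J. Ostrowski. A polynomial algorithm for the lossless battery charging problem. *Optimization Online* preprint, 2023.

[2] L. A. Wolsey and H. Yaman. Convex hull results for the warehouse problem. *Discrete Optimization*, 30:108–120, 2018.

[3] I. Bansal and O. Günlük. Warehouse problem with bounds, fixed costs and complementarity constraints. Preprint, 2023.

[4] I. Bansal and O. Günlük. Warehouse problem with multiple vendors and generalized complementarity constraints. arXiv:2401.10738, 2024.

[5] K. Pan, M. Zhao, C.-L. Li, and F. Qiu. A polyhedral study on fuel-constrained unit commitment. *INFORMS Journal on Computing*, 2022.

[6] E. Prat, R. M. Lusby, and P. Pinson. Sufficient a priori conditions for the linear relaxation of the energy storage scheduling problem. arXiv:2508.12999, 2025.

[7] R. Girard. Exact value functions and sensitivities for energy storage by fast Legendre transforms. arXiv:2610.31213, 2026.

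[8] T. Lee and A. Sun. GPU-accelerated dynamic programming for multistage stochastic energy storage arbitrage. arXiv:2511.15629, 2025.

[9] P. Erdős, I. Joó, and V. Komornik. Characterization of the unique expansions $1=\sum q^{-n_i}$ and related problems. *Bulletin de la Société Mathématique de France*, 118:377–390, 1990.

[10] Y. Peres, W. Schlag, and B. Solomyak. Sixty years of Bernoulli convolutions. In *Fractal Geometry and Stochastics II*, pages 39–65. Birkhäuser, 2000.

[11] M. L. Fredman and D. E. Willard. Surpassing the information theoretic bound with fusion trees. *Journal of Computer and System Sciences*, 47(3):424–436, 1993.

[12] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[13] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16:212–215, 1941.

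[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2):17, 2015.

[16] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53(2):397–401, 2015.
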